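# Geometric Margins for General Prediction Problems: Optimal Mistake Bounds for Separable Data

Claude

*Autonomous unpublished manuscript*

## Abstract

In binary classification, the margin in the perceptron theorem is the distance $\gamma$ from the inputs to the decision boundary. Perceptron bounds for ranking and structured prediction use instead a margin $\mu$ between scores, which can be exponentially smaller. We determine what can be learned from $\gamma$ when the data are separable and $k$ predictions are decoded from $d$ linear scores. Our margins are measured on score comparisons that certify zero loss. When the correct prediction is unique, and in full-list ranking, $\gamma$ is exactly the distance to the boundary.

We give a deterministic algorithm that makes $O\big(\frac{d}{\gamma^2}\ln(1+\frac{\gamma^2}{d\mu^2})\big)$ mistakes in the Euclidean case, whatever the input dimension and the number of predictions. Given a decoder and a violated comparison after each mistake, it runs in polynomial time. It extends to all norms with a strongly convex square. We also determine the worst-case Euclidean mistake bound in terms of $d,\gamma,\mu$, for $\mu\le\gamma\le1/3$, and the algorithm attains it when $\gamma\ge d^{-1/2}$. Finally, if running time is unrestricted, $\mu$ can be removed altogether: the worst-case bound is $\Theta(d/\gamma^2+d\ln k)$ for $d\le k\le2^d$ and $\gamma\le1/4$.

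## 1 Introduction

Novikoff's theorem [2] says that unit vectors lying at distance $\gamma$ from a separating hyperplane can be classified online with $1/\gamma^2$ mistakes. Its assumption concerns only the classifier and the data: small perturbations of an input do not change the answer.

Many prediction problems have outputs such as rankings, trees or matchings. The Predtron framework of Jain, Natarajan and Tewari [1] extends the perceptron to them. It allows a general loss, a general representation of the predictions in $\mathbb R^d$, and a general norm. As in earlier multiclass and structured perceptrons [3, 4], its margin is a gap between scores divided by the norm of the whole weight matrix. This is no longer a distance to the boundary. If some decisions use much smaller weights than others, the score margin is tiny even though every input is far from the boundary. No choice of representation or norm repairs this (Proposition 4).

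We ask whether Novikoff's theorem survives in this generality with its original notion of margin. Write $\gamma$ for the geometric margin, $\mu$ for the score margin, $p$ for the input dimension and $k$ for the number of predictions, which is often exponential in $d$. In the Euclidean case the mistake bounds compare as follows, up to constants.

| Method | Mistakes | Polynomial time given a decoder |
|---|---|---|
| Predtron [1] | $1/\mu^2$ | per round |
| One perceptron per pair of predictions | $k^2/\gamma^2$ | no |
| Cutting planes [5] | $dp\ln(2/\mu)$ | yes |
| Theorem 1 | $(d/\gamma^2)\ln\big(1+\gamma^2/(d\mu^2)\big)$ | yes |
| Theorem 6 | $d/\gamma^2+d\ln k$ | no |

Our contributions are these. First, we give an algorithm that learns a weight matrix together with an ellipsoid in score space (Section 2). Its bound recovers that of Predtron up to a constant, but depends only logarithmically on $\mu$. Second, we derive bounds for $\ell_\infty$ perturbations, and polynomial bounds from $\gamma$ alone for combinatorial outputs (Section 3). Third, we determine the worst-case Euclidean mistake bounds, both with and without a score margin (Section 4).

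**Related Work.** Margins normalized separately for each pair of labels appear in one-versus-one classification [6] and multilabel ranking [7]. To our knowledge, the best previously published mistake bound free of both $p$ and $\mu$ is the one obtained by treating the pairs separately. Diakonikolas, Iakovidis and Ma [8] recently showed that the multiclass perceptron can need superpolynomially many updates even on Gaussian inputs. Guruganesh et al. [9] avoid margins in online multiclass learning by using a loss based on distances.

Rescaled and second-order perceptrons [10, 11] precondition the whole parameter space. Their logarithmic bounds therefore involve its dimension, here $dp$. A random projection [12] reduces $p$ in the Euclidean case, but preserving all comparisons over $n$ rounds by a union bound costs a factor $\ln(kn)$. Our algorithm descends from the method of inscribed ellipsoids of Tarasov, Khachiyan and Erlikh [13]. The new point is that an ellipsoid in only $d$ dimensions suffices once each linear constraint is replaced by a curved one.

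## 2 Framework and Main Result

### 2.1 Losses, Representations and Comparisons

Following [1], there are $k$ predictions, $\ell$ labels, and a loss $\mathbf L(\sigma,y)\in[0,C_{\mathbf L}]$. Each label $y$ has a zero-loss prediction $\sigma_y$. A representation $\mathrm{rep}:[k]\to\mathbb R^d$ defines the decoder
$$\mathrm{pred}(t)\in\arg\max_\sigma\langle \mathrm{rep}(\sigma),t\rangle .$$
We do not require representations to have unit length.

In round $\tau$ the learner sees $X_\tau\in\mathbb R^p$, makes a prediction, and then sees $y_\tau$. A *mistake* is a round with positive loss. The total loss is at most $C_{\mathbf L}$ times the number of mistakes.

Each label comes with a finite set $G_y\subset\mathbb R^d\setminus\{0\}$ of *comparisons* such that
$$\langle g,t\rangle>0\ \text{ for all } g\in G_y\quad\Longrightarrow\quad \mathbf L(\mathrm{pred}(t),y)=0 .$$
Thus every mistake violates a comparison. There are two main examples.

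* **Standard comparisons.** For any loss and any injective representation, take $G_y=\{\mathrm{rep}(\sigma_y)-\mathrm{rep}(\sigma):\mathbf L(\sigma,y)>0\}$. After a mistake, $\mathrm{rep}(\sigma_y)-\mathrm{rep}(\mathrm{pred}(t))$ is violated, so no search is needed.
* **Multilabel ranking.** Let pred sort $d$ scores, let $y$ be a vector of relevances, and let the loss be derived from full-list NDCG. Take $G_y=\{e_i-e_j:y(i)>y(j)\}$.

### 2.2 Two Notions of Margin

Let $\|\cdot\|$ be a norm on weight vectors in $\mathbb R^p$, and assume $\|X_\tau\|_\star\le1$ in the dual norm. We call a norm *$\alpha$-convex* if
$$\Big\|\frac{u+v}2\Big\|^2+\alpha\Big\|\frac{u-v}2\Big\|^2\le\frac{\|u\|^2+\|v\|^2}2\qquad\text{for all }u,v. \tag{1}$$
This holds when $\frac12\|\cdot\|^2$ is $\alpha$-strongly convex, and it forces $\alpha\le1$.

Assume that $\|\cdot\|$ is $\alpha$-convex. Let $\|\cdot\|_M$ be a $\beta$-convex norm on $\mathbb R^{d\times p}$ satisfying
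$$\|W^\top g\|\le\|W\|_M\,\|g\|_2 . \tag{2}$$
This is the dual form of the rank-one condition in [1]. One valid choice is the *row norm* $(\sum_i\|W^\top e_i\|^2)^{1/2}$, for which $\beta=\alpha$. The *Euclidean case* uses the $\ell_2$ and Frobenius norms, with $\alpha=\beta=1$.

Let $\gamma,\mu\in(0,1]$. A matrix $W$ has **geometric margin** $\gamma$ on the data if
$$\langle g,WX_\tau\rangle\ge\gamma\,\|W^\top g\|>0\qquad\text{for all }\tau\text{ and }g\in G_{y_\tau}.$$
It has **score margin** $\mu$ if
$$\langle g,WX_\tau\rangle\ge\mu\,\|W\|_M\|g\|_2>0\qquad\text{for all }\tau\text{ and }g\in G_{y_\tau}.$$
By (2), score margin $\mu$ implies geometric margin $\mu$. Margin $\gamma_0$ in the sense of [1] implies score margin $\gamma_0/2$ for the standard comparisons.

The ratio $\langle g,WX\rangle/\|W^\top g\|$ is the $\|\cdot\|_\star$-distance from $X$ to the inputs that violate $g$. So when the zero-loss prediction is unique, and in the ranking example, the geometric margin is exactly the distance to the decision boundary. For other losses, such as precision at the top of a list, it can be smaller than that distance.

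### 2.3 Algorithm and Mistake Bound

The algorithm stores one pair $(g,x)$ for each mistake. Put
$$\theta=\frac\gamma4,\qquad\lambda=\frac{\alpha\theta^2}{4\beta},\qquad\eta=\frac{\alpha\gamma^2}{512}.$$
For a list $S$ of pairs, let $\mathcal F(S)$ consist of all $(W,Q)$, with $Q$ a positive definite $d\times d$ matrix, such that
$$\operatorname{tr}Q+\lambda\|W\|_M^2\le1 \tag{3}$$
and, for every $(g,x)\in S$,
$$2\theta\,\|W^\top g\|\le\langle g,Wx\rangle, \tag{4}$$
$$\sqrt{g^\top Qg+\theta^2\|W^\top g\|^2}\le\langle g,Wx\rangle . \tag{5}$$
Define $F(S)=\sup\{\ln\det Q:(W,Q)\in\mathcal F(S)\}$. This is a convex program in the variables $W$ and $B=Q^{1/2}$. The matrix $Q$ describes an ellipsoid of score perturbations under which all stored comparisons remain correct.

**Algorithm 1** Inscribed-Ellipsoid Perceptron

```
1: S ← empty list;  W ← 0;  Q ← I/d
2: for τ = 1, 2, ... do
3:    Receive X_τ and predict σ_τ = pred(W X_τ)
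4:    Receive label y_τ
5:    if L(σ_τ, y_τ) > 0 then
6:       Choose g in G_{y_τ} with <g, W X_τ> ≤ 0 and append (g, X_τ) to S
7:       Find (W, Q) satisfying (3)-(5) with ln det Q ≥ F(S) − η/2
8:    end if
9: end for
```

Call a norm *computable* if its values and subgradients can be found in polynomial time and it is within a polynomial factor of the Euclidean norm.

**Theorem 1.** *Suppose that some matrix has both geometric margin $\gamma$ and score margin $\mu$ on the data. Then Algorithm 1, which is given $\gamma$ but not $\mu$, makes at most*
$$\frac{512\,d}{\alpha\gamma^2}\,\ln\Big(1+\frac{\alpha\gamma^2}{16\,\beta\,d\,\mu^2}\Big)$$
*mistakes. It calls* pred *once per round. If the norms are computable, line 7 takes a number of arithmetic operations polynomial in $d$, $p$, $|S|$ and $\ln(1/(\alpha\beta\gamma\mu))$.*

Since $\ln(1+z)\le z$, this bound never exceeds $32/(\beta\mu^2)$. It therefore recovers the loss bounds of [1, Theorems 1, 14 and 15] up to a constant factor.

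## 3 Consequences

To see the size of the improvement, consider the Euclidean case. Suppose the target has geometric margin $\gamma$, rank $d$ and condition number $\kappa$. Then $\mu\ge\gamma/(\kappa\sqrt d)$. The usual perceptron analysis gives $d\kappa^2/\gamma^2$ mistakes, whereas Theorem 1 gives $O(d\ln(1+\kappa)/\gamma^2)$.

Changing the norm gives a Winnow-type bound for targets that tolerate $\ell_\infty$ perturbations.

**Corollary 2.** *Let $p\ge8$ and $\|X_\tau\|_\infty\le1$. Suppose some matrix has geometric margin $\gamma$ and score margin $\mu$ with respect to the $\ell_1$ norm and its row norm. Then Algorithm 1, with a suitable $\ell_r$ norm, makes $O\big(\frac{d\ln p}{\gamma^2}\ln(1+\frac{\gamma^2}{d\mu^2})\big)$ mistakes.*

For combinatorial outputs, no score margin needs to be assumed.

**Corollary 3.** *Suppose all comparisons are integer vectors of Euclidean length at most $H$, and some matrix has geometric margin $\gamma$. Then Algorithm 1, run with $\gamma/2$ and the row norm, makes*
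$$O\Big(\frac{d^3\ln(2H)+d^2\ln(1/\gamma)}{\alpha\gamma^2}\Big)$$
*mistakes. For a computable norm, each update takes time polynomial in $d$, $p$, $\ln H$ and $1/(\alpha\gamma)$.*

Matchings, spanning trees, parse trees and label sequences have $0/1$ representations and efficient decoders, so the corollary applies to them with $H\le\sqrt d$. The bounds of [1] cannot give such a statement, even for multiclass classification.

**Proposition 4.** *For each $d\ge3$ there is a $d$-class dataset with Euclidean geometric margin $1/14$ and the following property. For every representation by unit vectors, in any dimension, and every choice of norms satisfying (2), its margin in the sense of [1] is at most $2^{4-d}$ when the inputs are scaled to the unit ball.*

## 4 Optimal Mistake Bounds

In this section learners may be randomized, know the margin parameters, and have unlimited time. Let $\mathcal M(d,\gamma,\mu)$ be the optimal expected mistake bound in the Euclidean case under the assumption of Theorem 1. We take the worst case over input dimensions and over prediction problems with $d$ scores.

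**Theorem 5.** *Let $d\ge2$ and $0<\mu\le\gamma\le1/3$, and put $\rho=\gamma^2/(d\mu^2)$. Then*
$$\mathcal M(d,\gamma,\mu)=\Theta\Big(\min\Big\{\frac d{\gamma^2}\ln(1+\rho),\ \ \frac d{\gamma^2}+d^2\ln(1+\rho)\Big\}\Big).$$
*In this range, Algorithm 1 is optimal up to a constant factor whenever $\gamma\ge d^{-1/2}$ or $\rho=O(1)$.*

The lower bound uses more and more predictions as $\mu\to0$. For a fixed prediction problem, the dependence on $\mu$ disappears.

**Theorem 6.** *(a) Fix a prediction problem and an $\alpha$-convex norm, and let $N=|\bigcup_yG_y|$. There is a learner whose expected number of mistakes on any data with geometric margin $\gamma$ is*
$$O\Big(\frac d{\alpha\gamma^2}+d\ln N\Big).$$
*For the standard comparisons, $N\le k^2$. If each label has a unique zero-loss prediction, the learner can be deterministic.*

*(b) Let $2\le d\le k\le2^d$ and $\gamma\le1/4$. There is a problem with zero-one loss, standard comparisons, at most $k$ predictions and at most $d$ scores, on which every learner can be forced to make $\Omega(d/\gamma^2+d\ln k)$ expected mistakes by data with Euclidean geometric margin $\gamma$. For $k=d$, ordinary multiclass classification is such a problem.*

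The two terms in (a) have separate meanings. The first is the cost of running a perceptron in the best coordinates for the target. The second is the cost of finding those coordinates, and it does not multiply $1/\gamma^2$. For multilabel ranking with $d$ labels, the Euclidean bound is $O(d/\gamma^2+d\ln d)$.

We do not know whether the additive bounds of Theorems 5 and 6 can be attained in polynomial time. All our results assume separable data.

## A Proof of Theorem 1

We show that every mistake lowers $F(S)$ by $\eta$. The proof rests on three lemmas. The first says that the room left for $Q$ in (5) grows when two weight vectors are averaged.

**Lemma 7.** *Fix $x$. For $u$ with $\langle u,x\rangle\ge2\theta\|u\|$, put $\psi(u)=\sqrt{\langle u,x\rangle^2-\theta^2\|u\|^2}$. If $u_1,u_2$ are two such vectors and $\psi_i=\psi(u_i)$, then*
$$\psi\Big(\frac{u_1+u_2}2\Big)^2\ge\frac{\psi_1^2+6\psi_1\psi_2+\psi_2^2}8+\frac{\alpha\theta^2}4\Big\|\frac{u_1-u_2}2\Big\|^2 .$$

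*Proof.* Let $\bar u$ be the midpoint, $t_i=\langle u_i,x\rangle$ and $r_i=\theta\|u_i\|$. Define $a,f\ge0$ by
$$a=\frac{|\psi_1-\psi_2|}2,\qquad f^2=\frac{r_1^2+r_2^2}2-\theta^2\|\bar u\|^2 .$$
The triangle inequality gives $f\ge|r_1-r_2|/2$. Inequality (1) gives $f^2\ge\alpha\theta^2\|(u_1-u_2)/2\|^2$.

If $t_1+t_2=0$, both vectors vanish and there is nothing to prove. Otherwise, divide the identity
$$t_1^2-t_2^2=(\psi_1^2-\psi_2^2)+(r_1^2-r_2^2)$$
by $t_1+t_2$. Since $\psi_i\le t_i$ and $r_i\le t_i/2$, we get
$$\frac{|t_1-t_2|}2\le a+\frac{|r_1-r_2|}4\le a+\frac f2 .$$
Therefore
$$\begin{aligned}\psi(\bar u)^2&=\frac{\psi_1^2+\psi_2^2}2+f^2-\Big(\frac{t_1-t_2}2\Big)^2\\&\ge\psi_1\psi_2+2a^2+f^2-\Big(a+\frac f2\Big)^2\\&\ge\psi_1\psi_2+\frac{a^2}2+\frac{f^2}4,\end{aligned}$$
where the last step uses $af\le(a^2+f^2)/2$. Finally, $\psi_1\psi_2+a^2/2=(\psi_1^2+6\psi_1\psi_2+\psi_2^2)/8$. $\square$

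The next lemma spends this extra room on a larger ellipsoid. Any two positive definite matrices can be written as
$$Q_1=TT^\top,\qquad Q_2=T\Lambda^2T^\top, \tag{6}$$
with $T$ invertible and $\Lambda=\operatorname{diag}(b_1,\dots,b_d)$, where all $b_i>0$.

**Lemma 8.** *Let $(W_1,Q_1),(W_2,Q_2)\in\mathcal F(S)$ and $\|x_0\|_\star\le1$. Put $v=(W_2-W_1)x_0/2$ and*
$$\bar W=\frac{W_1+W_2}2,\qquad\bar Q=T\,\frac{I+6\Lambda+\Lambda^2}8\,T^\top+\frac{\alpha\theta^2}4vv^\top .$$
*Then $(\bar W,\bar Q)\in\mathcal F(S)$.*

*Proof.* Let $D=(W_2-W_1)/2$. We have $(1+6b+b^2)/8\le(1+b^2)/2$ for all $b$, and $\|v\|_2\le\|D\|_M$ by (2). Hence
$$\operatorname{tr}\bar Q\le\frac{\operatorname{tr}Q_1+\operatorname{tr}Q_2}2+\lambda\beta\|D\|_M^2 .$$
Together with the $\beta$-convexity of $\|\cdot\|_M$, this proves (3). Constraint (4) holds by convexity.

For (5), fix $(g,x)\in S$, and let $u_i=W_i^\top g$ and $h=T^\top g$. Feasibility gives $\psi_1\ge\|h\|_2$ and $\psi_2\ge\|\Lambda h\|_2$. By Cauchy–Schwarz, $\psi_1\psi_2\ge h^\top\Lambda h$. Also,
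$$|\langle g,v\rangle|\le\|D^\top g\|=\|(u_1-u_2)/2\|.$$
Lemma 7 now gives $\psi(\bar W^\top g)^2\ge g^\top\bar Qg$, which is (5). $\square$

After a mistake, a feasible pair must either shrink the old ellipsoid in some direction or move the weights. In both cases Lemma 8 gains volume.

**Lemma 9.** *Let $(W_1,Q_1)\in\mathcal F(S)$ satisfy $\ln\det Q_1\ge F(S)-\eta/2$. Let $S'$ be obtained by appending a pair $(g_0,x_0)$ with $g_0\ne0$, $\|x_0\|_\star\le1$ and $\langle g_0,W_1x_0\rangle\le0$. Then $F(S')\le F(S)-\eta$.*

*Proof.* Take any $(W_2,Q_2)\in\mathcal F(S')\subseteq\mathcal F(S)$, and use the notation of (6) and Lemma 8. With $z=\Lambda^{-1/2}T^{-1}v$, we can write
$$\bar Q=T\Lambda^{1/2}(I+P)\Lambda^{1/2}T^\top,\qquad P=\operatorname{diag}\Big(\frac{(1-b_i)^2}{8b_i}\Big)+\frac{\alpha\theta^2}4zz^\top .$$

We claim that $\operatorname{tr}P\ge\eta$. If some $b_i<1/2$, then $\operatorname{tr}P\ge1/16\ge\eta$. Otherwise, let $h=T^\top g_0\ne0$. Constraint (5) for the new pair gives $\langle g_0,W_2x_0\rangle\ge\|\Lambda h\|_2$. Consequently,
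$$\langle\Lambda^{1/2}h,z\rangle=\langle g_0,v\rangle\ge\frac{\|\Lambda h\|_2}2\ge\frac{\|\Lambda^{1/2}h\|_2}{2\sqrt2}.$$
So $\|z\|_2^2\ge1/8$ and $\operatorname{tr}P\ge\alpha\theta^2/32=\eta$, proving the claim.

Since $P\succeq0$, we have $\det(I+P)\ge1+\eta$. Lemma 8 therefore gives
$$F(S)\ge\ln\det\bar Q\ge\frac{\ln\det Q_1+\ln\det Q_2}2+\ln(1+\eta).$$
It follows that
$$\ln\det Q_2\le F(S)+\frac\eta2-2\ln(1+\eta)\le F(S)-\eta,$$
where we used $\eta\le1/2$. Take the supremum over $(W_2,Q_2)$. $\square$

*Proof of Theorem 1.* Let $W^*$ have both margins, scaled so that $\|W^*\|_M=1$. Put $s=(d\mu^2/4+\lambda)^{-1/2}$, and consider
$$W=sW^*,\qquad Q=\frac{s^2\mu^2}4\,I .$$
This pair satisfies (3). For a stored pair $(g,x)$, write $t=\langle g,Wx\rangle$. The two margins give
$$\theta\|W^\top g\|\le t/4,\qquad\sqrt{g^\top Qg}\le t/2 . \tag{7}$$
So (4) and (5) hold, and $F(S)\ge d\ln(s^2\mu^2/4)$ at all times.

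Initially $F(S)=d\ln(1/d)$, and line 1 attains this value. By Lemma 9, the number of mistakes is at most
$$\frac d\eta\ln\frac4{ds^2\mu^2}=\frac d\eta\ln\Big(1+\frac{4\lambda}{d\mu^2}\Big).$$
Substituting the values of $\eta$ and $\lambda$ gives the stated bound.

For the running time, use the variables $(W,B)$ with $Q=B^2$, and consider the point $(sW^*/2,\ s\mu I/4)$. By (2) and (7), it stays feasible when $W$ moves by $s\mu/100$ in $\|\cdot\|_M$ and $B$ moves by $s\mu/100$ in operator norm. On this neighborhood the objective is within $\Delta=d\ln(1+4\lambda/(d\mu^2))+2d$ of $F(S)$.

Shrink the neighborhood toward an optimal point by the factor $\eta/(2\Delta)$. By concavity, every point of the resulting set is a valid output of line 7. The feasible region is bounded by (3), and the logarithm of the ratio of the outer and inner radii is $O(\ln(2dp/(\alpha\beta\gamma\mu)))$. The ellipsoid method [14] therefore finds a valid output in polynomially many operations. $\square$

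## B Proofs for Results in Section 3

*Proof of Corollary 2.* Take $r=\ln p/(\ln p-1)\in(1,2]$. The $\ell_r$ norm is $(r-1)$-convex [15], and $r-1\ge1/\ln p$. Its dual exponent is $\ln p$, so the inputs $X_\tau/e$ have dual norm at most one. Since $\|\cdot\|_r\le\|\cdot\|_1$, the rescaled data have margins $\gamma/e$ and $\mu/e$. Apply Theorem 1 with $\beta=\alpha=r-1$. $\square$

*Proof of Corollary 3.* We replace the target $W$ by a matrix whose scales are not too far apart, in the spirit of [16].

Let $V$ be the span of the comparisons in $\bigcup_\tau G_{y_\tau}$, and let $r=\dim V$. Among these comparisons, choose a basis $g_1,\dots,g_r$ that maximizes the volume spanned by the vectors $g_j/a_j$, where $a_j=\|W^\top g_j\|$. Order it so that $a_1\ge\dots\ge a_r$.

Write any of these comparisons as $g=\sum_jc_jg_j$. By Cramer's rule and maximality, $|c_j|a_j\le\|W^\top g\|$. Each $c_j$ is a ratio of integer minors, so Hadamard's inequality gives $c_j=0$ or $H^{-d}\le|c_j|\le H^d$.

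Put $\Gamma=3dH^{2d}/\gamma$, and define
$$a_1'=1,\qquad a'_{j+1}=a'_j\max\{a_{j+1}/a_j,\ 1/\Gamma\}.$$
Define $W'$ by $W'^\top g_j=(a_j'/a_j)W^\top g_j$, with $W'^\top=0$ on $V^\perp$.

Fix $g$, let $i$ be the first index with $c_i\ne0$, and put $\xi=a_i'/a_i$. Then $a_i'\le H^d\xi\|W^\top g\|$. Consider $j\ge i$. If no ratio between $i$ and $j$ was changed, then $a'_j=\xi a_j$. Otherwise both $a'_j$ and $\xi a_j$ lie in $[0,a_i'/\Gamma]$. Hence
$$\|W'^\top g-\xi W^\top g\|\le\frac{dH^da_i'}\Gamma\le\frac\gamma3\,\xi\|W^\top g\| .$$
Whenever $g\in G_{y_\tau}$, it follows that
$$\langle g,W'X_\tau\rangle\ge\frac{2\gamma}3\,\xi\|W^\top g\|\ge\max\Big\{\frac\gamma2\|W'^\top g\|,\ \frac{2\gamma}3(H\Gamma)^{-d}\Big\}.$$

It remains to bound the norm of $W'$. The matrix with columns $g_j$ has Gram determinant at least one and largest singular value at most $\sqrt dH$. Its smallest singular value is thus at least $(\sqrt dH)^{-d}$. Since $\|W'^\top g_j\|\le1$ for all $j$, the row norm of $W'$ is at most $d(\sqrt dH)^d$.

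So $W'$ has geometric margin $\gamma/2$ and a score margin $\mu$ with $\ln(1/\mu)=O(d^2\ln(2H)+d\ln(1/\gamma))$. Apply Theorem 1. $\square$

*Proof of Proposition 4.* Let $m=d-1$, and index both classes and coordinates by $0,\dots,m$. For each $1\le i<m$, include the following five inputs $e_0+ae_i+be_{i+1}$.

| $(a,b)$ | $(0,0)$ | $(-1,0)$ | $(0,1)$ | $(1,6)$ | $(1,-6)$ |
|---|---|---|---|---|---|
| label | $0$ | $0$ | $i+1$ | $i$ | $i$ |

Take class weights $w_0=0$ and $w_j=\delta^j(2e_j-e_0)$. As $\delta\to0$, the direction of $w_j-w_l$ tends to that of $2e_j-e_0$ whenever $j\ge1$ and either $l>j$ or $l=0$. Each label is the first $j\ge1$ with $x_j\ge1$, or $0$ if there is none. Inputs have length at most $\sqrt{38}$. After scaling to the unit ball, the limiting geometric margin is therefore at least $1/\sqrt{190}>1/14$.

Now take any unit representation and any weight matrix of norm one, with margin $\gamma_0>0$ in the sense of [1]. The class scores are linear in the input. By (2), they are at most one in absolute value on the data.

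Let $s_j$ be the slope, along $e_j$, of the score of class $j$ minus that of class $0$. Fix $i$, and let $f(a,b)$ and $h(a,b)$ be these score differences for classes $i$ and $i+1$. Both are affine in $(a,b)$. The labels imply
$$s_{i+1}=h(0,1)-h(0,0)\in[2\gamma_0,4],$$
$$h(1,6)=2h(0,1)+4s_{i+1}-h(-1,0)>4s_{i+1},$$
$$f(1,6)=2f(0,0)+2s_i-f(1,-6)<2s_i .$$
Since $f(1,6)>h(1,6)$, we get $s_i>2s_{i+1}$. Therefore $4\ge s_2\ge2^{m-2}s_m\ge2^{m-1}\gamma_0$, which is the claim. $\square$

## C Proofs for Results in Section 4

### C.1 Choice of Coordinates

Both upper bounds run Algorithm 1 in many coordinate systems at once.

**Lemma 10.** *Let $\mathcal C$ be a finite family of $2d\times d$ matrices, fixed in advance, and let $\|\cdot\|_M$ be the row norm. Suppose there are $C\in\mathcal C$ and $U\in\mathbb R^{2d\times p}$ with*
$$\langle Cg,UX_\tau\rangle\ge\nu\,\|U\|_M\|Cg\|_2>0\qquad\text{for all }\tau\text{ and }g\in G_{y_\tau}.$$
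*Then a learner given $\nu$ makes $O(1/(\alpha\nu^2)+\ln|\mathcal C|)$ expected mistakes. It can be deterministic if zero-loss predictions are unique.*

*Proof.* For each $C$, run a copy of Algorithm 1 in $\mathbb R^{2d}$ with margin parameter $\nu$. When its weight matrix is $\hat U$, the copy predicts $\mathrm{pred}(C^\top\hat UX_\tau)$. If this is a mistake, some $g\in G_{y_\tau}$ has $\langle Cg,\hat UX_\tau\rangle\le0$, and the copy stores $(Cg,X_\tau)$. A copy that meets $Cg=0$ or an infeasible program stops updating.

The proof of Theorem 1 uses only the margins of the stored pairs. So the copy for the matrix in the hypothesis makes $m^*\le32/(\alpha\nu^2)$ mistakes.

Give each copy weight one, and halve its weight whenever it errs. Following a copy drawn in proportion to the weights gives at most $2m^*+2\ln|\mathcal C|$ expected mistakes [17].

If zero-loss predictions are unique, use the weighted plurality vote instead. On each of its mistakes at least half of the weight errs, so the total weight is multiplied by at most $3/4$. This gives $O(m^*+\ln|\mathcal C|)$ mistakes. $\square$

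The next lemma gives a volumetric spanner [18]. The exchange argument is that of [19], and we include it for completeness.

**Lemma 11.** *Any finite nonempty set of nonzero vectors in $\mathbb R^d$ contains $v_1,\dots,v_{2d}$, with repetitions allowed, such that the matrix $E$ with these columns has the following property. Every $v$ in the set satisfies $EE^+v=v$ and $\|E^+v\|_2\le1$, where $E^+$ is the pseudoinverse.*

*Proof.* Work in the span of the set, of dimension $r\le d$. Choose the vectors to maximize $\det A$, where $A=EE^\top$. This maximum is positive. Fix $v$, and let $q=v^\top A^{-1}v=\|E^+v\|_2^2$.

Replacing $v_j$ by $v$ multiplies the determinant by
$$(1+q)(1-v_j^\top A^{-1}v_j)+(v^\top A^{-1}v_j)^2\le1 .$$
Summing over $j$ gives $(1+q)(2d-r)+q\le2d$. Hence $q\le r/(2d-r+1)<1$. $\square$

*Proof of Theorem 6(a).* Let $G=\bigcup_yG_y$. By restricting scores to the span of $G$, we may assume $d\le N$. For $J=(g_1,\dots,g_{2d})\in G^{2d}$ and $a\in(0,\infty)^{2d}$, let $E_{J,a}$ have columns $a_jg_j$, and put $C_{J,a}=E_{J,a}^+$.

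*One of these matrices suits the target.* Let $W$ have geometric margin $\gamma$. Apply Lemma 11 to the vectors $g/\|W^\top g\|$, over all $g\in G$ with $W^\top g\ne0$. This yields $J$ and $a$ such that $U=E_{J,a}^\top W$ has $2d$ rows of norm one. Moreover, all these $g$ lie in the span of $J$ and satisfy
$$U^\top C_{J,a}\,g=W^\top g,\qquad\|C_{J,a}\,g\|_2\le\|W^\top g\| .$$
Writing $c_a(g)=C_{J,a}g/\|C_{J,a}g\|_2$, we obtain
$$\langle c_a(g),UX_\tau\rangle\ge\gamma\qquad\text{for all }g\in G_{y_\tau}. \tag{8}$$

*Finitely many matrices suffice.* The scales $a$ are unbounded, so we count their effects instead of discretizing them. Fix $J$, and work in an orthonormal basis of its span. For $g\in G$ in this span, $C_{J,a}g$ is a positive multiple of
$$P^g(a)=E_{J,a}^\top\operatorname{adj}(E_{J,a}E_{J,a}^\top)\,g .$$
The coordinates of $P^g$ are polynomials in $a$ of degree less than $2d$.

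Let $\delta=\gamma/(4d)$. For all these $g$, all $j\le2d$ and all $1\le i\le\lceil1/\delta\rceil$, consider the polynomials
$$P^g_j\qquad\text{and}\qquad(P^g_j)^2-(i\delta)^2\|P^g\|_2^2 .$$
Their number $s$ satisfies $2d\le s\le12Nd^2/\gamma$, and their degrees are at most $4d$. If $a$ and $a'$ give them the same signs, then $\|c_a(g)-c_{a'}(g)\|_\infty\le\delta$ for all these $g$.

Any $s\ge n\ge2$ real polynomials of degree at most $D$ in $n$ variables have at most $(50Ds/n)^n$ sign patterns in $\{-,0,+\}^s$ [20, Theorem 6.2.1]. Let $\mathcal C$ contain one matrix $C_{J,a'}$ for each $J$ and each pattern that occurs. Then
$$\ln|\mathcal C|\le2d\ln(1200N^2d^2/\gamma)=O(d\ln N+d/\gamma^2).$$

Replacing $a$ by its representative changes the left side of (8) by at most $2d\delta=\gamma/2$. Since $\|U\|_M=\sqrt{2d}$, Lemma 10 applies with $\nu=\gamma/\sqrt{8d}$. $\square$

*Proof of the upper bound in Theorem 5.* Theorem 1 gives the first term of the minimum. That term is the smaller one when $\rho<1$, so assume $\rho\ge1$.

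Let $\mathcal R$ be a maximal set of $d\times d$ matrices with Frobenius norm at most $\sqrt{d\rho}$ and pairwise operator distances greater than one. The operator balls of radius $1/2$ around its members are disjoint. They lie in a Frobenius ball of radius $\sqrt d(\sqrt\rho+1/2)$.

A uniformly random matrix in the Frobenius ball of radius $c\sqrt d$ has expected operator norm $O(c)$. So for a small absolute constant $c$, each operator ball has at least half the volume of that Frobenius ball. Comparing volumes gives $\ln|\mathcal R|=O(d^2\ln(1+\rho))$.

Scale the target so that $\|W\|_F=1$. Write $W=(WW^\top)^{1/2}O$ with $\|O\|_{\rm op}\le1$. The matrix $R=(\gamma/\mu)(WW^\top)^{1/2}$ has Frobenius norm $\sqrt{d\rho}$, so some $R'\in\mathcal R$ satisfies $\|R-R'\|_{\rm op}\le1$. Define
$$Cg=(R'g,\ g),\qquad U^\top=\frac\mu\gamma\,O^\top\,[\,I,\ \ R-R'\,].$$
Then $U^\top Cg=W^\top g$ and $\|U\|_F\le(\mu/\gamma)\sqrt{2d}$.

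For $g\in G_{y_\tau}$, put $t=\langle g,WX_\tau\rangle$. The two margins give $\|Rg\|_2\le t/\mu$ and $\|g\|_2\le t/\mu$. Thus $\|Cg\|_2\le\sqrt5\,t/\mu$. Lemma 10 applies with $\nu=\gamma/\sqrt{10d}$ and one matrix $C$ for each member of $\mathcal R$. $\square$

### C.2 Lower Bounds

Each construction draws the target at random. In every round, given the past and the current input, the label is a fair coin between two labels with no common zero-loss prediction. Every learner therefore errs on at least half of the rounds in expectation.

*Proof of the lower bound in Theorem 5.* Any finite set $G$ of nonzero vectors defines a prediction problem. Its predictions are the sign vectors $\sigma\in\{\pm1\}^G$, with $\mathrm{rep}(\sigma)=\sum_g\sigma_gg$. A label is a pair $(g,\varepsilon)\in G\times\{\pm1\}$. Its loss is one if $\sigma_g\ne\varepsilon$ and zero otherwise, and its only comparison is $\varepsilon g$. We use two problems of this form.

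*First construction.* Let $q=\lfloor1/\gamma^2\rfloor$ and $r=\min\{d,\lfloor\gamma^2/\mu^2\rfloor\}$. Fill the first $r$ rows of $W\in\mathbb R^{d\times q}$ with independent signs, and the rest with zeros. For each $i\le r$ and $l\le q$, present the input $e_l$ with label $(e_i,W_{il})$.

The geometric margin is $q^{-1/2}\ge\gamma$, and the score margin is $(rq)^{-1/2}\ge\mu$. Hence
$$\mathcal M\ge rq/2=\Omega\big(\min\{d/\gamma^2,\ 1/\mu^2\}\big). \tag{9}$$
Since $d\rho/\gamma^2=1/\mu^2$, this proves the lower bound when $\rho<9$.

*Second construction.* Suppose $\rho\ge9$. Put
$$q=\min\{\lfloor1/(9\gamma^2)\rfloor,\ \lfloor d/2\rfloor\},\qquad D=\lfloor\log_3\sqrt\rho\rfloor .$$
Draw independent uniform vectors $\varepsilon_{i,h}\in\{\pm1\}^q$ for $i\le d-q$ and $h\le D$. Set
$$z_{i,h}=q^{-1/2}\sum_{j\le h}3^{-j}\varepsilon_{i,j}.$$
The first $q$ rows of $W\in\mathbb R^{d\times q}$ form the identity matrix, and row $q+i$ is $z_{i,D}$. Thus $\|W\|_F\le\sqrt d$.

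Proceed through the levels $h=1,\dots,D$. For each $i$, let $g=e_{q+i}-(z_{i,h-1},0)$. This vector is determined by earlier labels and ranges over a finite set. For each $l\le q$, present the input $e_l$ with label $(g,\varepsilon_{i,h}(l))$.

We have $W^\top g=z_{i,D}-z_{i,h-1}$. Its $l$-th coordinate has sign $\varepsilon_{i,h}(l)$ and magnitude between $\frac12 3^{-h}q^{-1/2}$ and $\frac32 3^{-h}q^{-1/2}$. So the geometric margin is at least $1/(3\sqrt q)\ge\gamma$. Since $\|g\|_2^2\le5/4$, the score margin is at least
$$\frac{3^{-D}}{\sqrt{5qd}}\ge\frac{3^{-D}\gamma}{\sqrt d}\ge\mu .$$
Therefore
$$\mathcal M\ge(d-q)qD/2=\Omega\big(d\min\{d,\gamma^{-2}\}\ln(1+\rho)\big).$$
In this range (9) gives $\mathcal M=\Omega(d/\gamma^2)$. The two bounds together prove the theorem. $\square$

*Proof of Theorem 6(b).* We give three constructions. The first two use $d$ classes with $\mathrm{rep}(i)=e_i$.

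*The term $d/\gamma^2$.* Let $q=\lfloor1/(2\gamma^2)\rfloor$. Take orthonormal vectors $f_{b,l}$ for $1\le b\le\lfloor d/2\rfloor$ and $0\le l\le q$. Give the two classes of the $b$-th pair the weights
$$f_{b,0}\pm q^{-1/2}\sum_{l\ge1}\varepsilon_{b,l}f_{b,l},$$
with independent signs $\varepsilon_{b,l}$. A leftover class gets weight zero.

Present each input $(f_{b,0}+f_{b,l})/\sqrt2$ with $l\ge1$ once. Its label is the class of pair $b$ selected by $\varepsilon_{b,l}$. The geometric margin is $1/\sqrt{2q}\ge\gamma$ within the pair, and at least $1/\sqrt8$ against all other classes. There are $\Omega(d/\gamma^2)$ rounds.

*The term $d\ln d$.* Given an ordering $\pi$ of the classes $1,\dots,d$, take $w_i=\delta^{\pi(i)}(2e_i-e_0)\in\mathbb R^{d+1}$. For small $\delta$, the input $(e_0+e_a+e_b)/\sqrt3$ is assigned to whichever of $a,b$ comes first. Its geometric margin tends to $1/\sqrt{15}>1/4$ as $\delta\to0$.

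Fix the order of $2^h-1$ reference classes, where $h$ is the largest integer with $2^h-1\le d/2$. Put every other class into one of the $2^h$ gaps, independently and uniformly. Locating each of these classes by binary search takes $h$ fair rounds. The total is $\Omega(d\ln d)$.

*The term $d\ln k$.* The previous constructions suffice if $k<d^2$ or $d$ is bounded. Otherwise let $r=\lfloor d/3\rfloor$, and take the largest $h$ with
$$K=r(2^h-1)\le\min\{k/2,\ e^{r/16}\}.$$
Since $d^2\le k\le2^d$, we have $h=\Omega(\ln k)$.

By Hoeffding's inequality for random sign vectors, there are $K$ unit vectors $c_a\in\mathbb R^r$ with pairwise inner products at most $1/2$. Index them by $a=(b,j)$, with $b\le r$ and $1\le j<2^h$. Let $v_a\in\mathbb R^{2r}$ be the unit vector in the direction $(1,-j)$ in the $b$-th coordinate plane. The $2K$ predictions have representations $(c_a,\pm v_a)/\sqrt2$.

Draw $n_1,\dots,n_r$ independently and uniformly from $[2^h]$. Let $z\in\mathbb R^{2r}$ equal $(n_b-\frac12,\,1)$ in the $b$-th plane. For $(x,\xi)\in\mathbb R^r\times\mathbb R$, put $W(x,\xi)=(x,\delta\xi z)$.

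For small $\delta$, the input $(c_a,1)/\sqrt2$ has label $(a,+)$ if $n_b>j$, and $(a,-)$ otherwise. Its geometric margin against the opposite sign is $1/\sqrt2$. Against a prediction with index $a'\ne a$, the margin tends to $\|c_a-c_{a'}\|_2/\sqrt8>1/4$ as $\delta\to0$. Binary search for all the $n_b$ takes $rh=\Omega(d\ln k)$ fair rounds.

The largest of the three lower bounds is $\Omega(d/\gamma^2+d\ln k)$. $\square$
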